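\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fh}{\hat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{On Graduated Optimization for Deep Networks:\\ An Exponential Advantage over Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graduated optimization minimizes a sequence of less and less smoothed copies of a loss. It has long been proposed as a better way to train deep networks. We prove that its advantage can be exponential.

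We introduce \emph{rugged} functions, whose smoothed versions are nowhere flat, and show that graduated optimization drives them towards zero from every starting point. No convexity and no path of minimizers is required. The loss of a simple deep ReLU network with $P$ trainable weights is rugged. On $n=O(P^2)$ random inputs, graduated optimization fits 99\% of any labeling in polynomial time while halving the smoothing radius $O(n/P)$ times, which is optimal. A variant fits every labeling of every set of distinct inputs with polynomially many noisy loss evaluations, even when $P=4$. In contrast, for \textbf{every} architecture with $P$ trainable weights and every non-increasing step size schedule, SGD with a noisy gradient oracle needs $\exp(\Omega(n/P))$ steps, up to polynomial factors, to fit random labels.
\end{abstract}

\section{Introduction}

The loss of a deep network is non-convex, and it can be very rough, since each layer may amplify a small change in an earlier weight. Graduated optimization \cite{BZ}, also called continuation, is a classical response to roughness. One first minimizes a heavily smoothed loss. The smoothing is then reduced in stages, and each stage starts where the previous one ended.

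Hazan, Levy and Shalev-Shwartz \cite{HLS} proved that this method finds a global minimum of every \emph{$\sigma$-nice} function. Niceness requires each smoothed version to be strongly convex near its minimizer, and the minimizer to move little from one scale to the next. They asked whether some other property explains the method better. Their motivation was a question of Bengio \cite{Bengio}, which they examined experimentally: \textbf{can continuation make the training of deep networks substantially more effective?}

We give an affirmative answer for the task of fitting $n$ labels with $P$ trainable weights.
\begin{itemize}
\item We define \emph{$\sigma$-rugged} functions by a lower bound on the total curvature, positive or negative, of the smoothed objective. On such functions, graduated optimization with noisy value feedback reduces the objective by a factor $\exp(-\int\sigma(\delta)\,d\delta/\delta)$ from any starting point (Theorem~\ref{thm:main}). Its cost does not depend on a Lipschitz constant.
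\item We show that the loss of an explicit deep ReLU network, which does not depend on the data, is rugged. For $n=O(P^2)$ random inputs and arbitrary labels, $O(\frac nP\log\frac1\eps)$ halvings of the smoothing radius bring the training error below $\eps$ (Theorem~\ref{thm:net} and Lemma~\ref{lem:data}). With more depth, a variant handles every set of distinct inputs and every $n$ (Theorem~\ref{thm:any}).
\item We prove two lower bounds that hold for all architectures and all inputs. Gradient methods with noisy gradients and non-increasing steps need $\exp(\Omega(n/P))$ steps, up to polynomial factors (Theorem~\ref{thm:sgd}). Any method based on smoothing must span $\Omega(n/P)$ halvings, up to an additive logarithm, so a fixed smoothing radius does not help (Proposition~\ref{prop:range}).
\end{itemize}

The mechanism differs from the usual picture, in which smoothing reveals the basin of one distinguished minimum. At \emph{any} local minimum of the smoothed loss, the loss falls when the smoothing is reduced, at a rate equal to the curvature. It therefore does not matter which local minimum the algorithm finds, provided that none is flat. Depth supplies curvature at many scales, and graduated optimization gains at each of them using the same $P$ weights.

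The separation has limits. Only the first layer of our network is trained. Its weights carry at least about $n/P$ bits each, as they must by counting. The lower bound for gradient methods uses noise on the scale of the Lipschitz constant and does not cover exact gradients. Our polynomials are large, and we make no claim about practical running times.

\subsection{Related Work}

Other general analyses of continuation include \cite{MF} and the recent \cite{Yi}; like \cite{HLS}, they track a distinguished minimizer. Smoothing is known to improve the signal strength or sample size needed by local methods in tensor PCA \cite{ADGM} and in single-index models \cite{DNGL}. Decaying the learning rate can exponentially accelerate SGD on certain non-convex functions \cite{Ozgul}. For chaotic unrolled computations, it has been observed that smoothed gradients estimated from loss values can be much better than those obtained by backpropagation \cite{Parmas,Metz}. Our separation gives a rigorous instance of this effect.

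Deep ReLU networks can represent many more labels than they have weights, through hand-built bit extraction \cite{BHLM,VYS}. The training guarantees of \cite{Daniely,MZ,BAM} need $P\gtrsim n$, and Vardi, Yehudai and Shamir \cite{VYS} ask what standard algorithms can do when $P\ll n$. Yarotsky \cite{Yar24} shows that gradient flow can learn most targets with two parameters, using an infinite hierarchical construction tailored to the target distribution. Our concern is the gap between two kinds of algorithm in polynomial time.

Several ideas below have earlier sources. Oveis Gharan and Vondr\'ak \cite{OV} differentiate a smoothed objective along local optima in submodular maximization, and Subag \cite{Subag} accumulates gains from curvature in spin glasses. Iterated tent maps and their sums appear in \cite{Tel,Yar17}. The exponential loss serves as a potential, as in boosting \cite{FS}. Lemma~\ref{lem:local} is a simple form of the saddle escape argument of \cite{Jin}. The lower bound compares the true run with a label-independent run, as in \cite{AS}.

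\section{Setting}\label{sec:setting}

The objective is a bounded measurable function $f:\R^P\to(0,\infty)$. In each round the algorithm queries a point $w$ and receives one of two kinds of feedback. Means and variances are conditional on $w$ and on the past.
\begin{enumerate}
\item \textbf{Noisy value feedback:} a number $Y$ with mean $f(w)$ and variance at most $V(1+f(w)^2)$.
\item \textbf{Noisy gradient feedback:} for $G$-Lipschitz $f$, a vector with mean $\nabla f(w)$ and norm at most $PG$.
\end{enumerate}
The law of the noise may depend on $w$. Given inputs $x_1,\dots,x_n\in\R^d$, labels $y\in\{\pm1\}^n$ and a model $h(w,x)$, the training error $\err_y(w)$ is the fraction of indices $a$ with $y_ah(w,x_a)\le0$.

\paragraph{The network.} Let $\tri$ be the $2\pi$-periodic function equal to $1-2|\theta|/\pi$ on $[-\pi,\pi]$. Fix unit vectors $e_1,e_2,e_3\in\R^2$ with sum zero. For $\alpha>0$, an integer $L$ and a power of two $\lambda\ge8$, define
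\begin{equation}\label{eq:net}
h(W,x)=\alpha\sum_{k=0}^{L-1}\phi(\lambda^kWx),\qquad \phi(z)=\sum_{i=1}^3\tri\ip{e_i}{z}.
\end{equation}
The trainable weights are $W\in\R^{2\times d}$, so $P=2d$. The loss is
\begin{equation}\label{eq:loss}
f(W)=\frac1n\sum_{a=1}^n e^{-y_ah(W,x_a)}\ \ge\ \err_y(W).
\end{equation}
We have $\tri(2\theta)=2|\tri(\theta)|-1$. Starting from $1-2^{1-J}|\theta|/\pi$ and iterating $t\mapsto2|t|-1$ therefore produces all the values $\tri(\lambda^k\theta)$, as long as $|\theta|\le2^J\pi$. So on the region $\|Wx\|\le2^J\pi$, the model is a linear layer followed by a ReLU network of width $8$ and depth $O(J+L\log\lambda)$. Six units carry the three iterations, and two carry the sum. We analyze \eqref{eq:net}, and return to this restriction in Corollary~\ref{cor:sep}.

\section{Preliminaries and Notation}

\paragraph{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the sum of singular values. The vector $u$ is standard Gaussian. The letters $c,C$ denote positive absolute constants that may change between lines.

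\subsection{Gaussian Matrices}
We use three standard facts; see \cite{DS} for the first two and \cite[Proposition~10.4]{HMT} for the third. Let $Z$ be a standard Gaussian $j\times m$ matrix with $2\le j\le m-4$, and let $s_{\min}(Z)$ be its least singular value.
\begin{itemize}
\item[(G1)] A function of $Z$ that is $\kappa$-Lipschitz in $\|\cdot\|_F$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/2\kappa^2}$.
\item[(G2)] $\E s_{\min}(Z)\ge\sqrt m-\sqrt j$.
\item[(G3)] For $t\ge1$, $\Pr\big[s_{\min}(Z)\le(m-j+1)/(e\,t\sqrt m)\big]\le t^{-(m-j+1)}$.
\end{itemize}

\section{Smoothing and $\sigma$-Rugged Functions}

\subsection{Smoothing}
We smooth with a Gaussian, where \cite{HLS} use a ball. Put
\[
\fh_\delta(w)=\E f(w+\delta u),\qquad H_\delta(w)=\delta^2\nabla^2\fh_\delta(w),\qquad \partial_s=\delta\,\partial/\partial\delta .
\]
Differentiating the Gaussian density gives
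\[
\delta\nabla\fh_\delta(w)=\E[f(w+\delta u)u],\qquad H_\delta(w)=\E[f(w+\delta u)(uu^\top-I)].
\]
Thus, if $Y$ is the value feedback at $w+\delta u$, then $Yu$ is an unbiased estimate of $\delta\nabla\fh_\delta(w)$. In the same way, for every polynomial $q$,
\begin{equation}\label{eq:ds}
\partial_s\E[f(w+\delta u)q(u)]=\E\Big[f(w+\delta u)\big((\|u\|^2-P)q(u)-\ip u{\nabla q(u)}\big)\Big].
\end{equation}
The case $q=1$ is the heat equation
\begin{equation}\label{eq:heat}
\partial_s\fh_\delta(w)=\tr H_\delta(w).
\end{equation}

\subsection{$\sigma$-Rugged Functions}
\begin{definition}\label{def:rugged}
Let $\sigma:[\delta_-,\delta_+]\to[0,\infty)$ be measurable and let $B\ge1$. The function $f$ is \emph{$\sigma$-rugged} with constant $B$ if, for all $w\in\R^P$ and $\delta\in[\delta_-,\delta_+]$:
\begin{enumerate}
\item \textbf{No flat points:} $\|H_\delta(w)\|_*\ge\sigma(\delta)\,\fh_\delta(w)$.
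\item \textbf{Moderate tails:} $\big(\E f(w+\delta u)^4\big)^{1/4}\le B\,\fh_\delta(w)$.
\end{enumerate}
\end{definition}
At a local minimum of $\fh_\delta$ we have $\tr H_\delta=\|H_\delta\|_*$. The first property and \eqref{eq:heat} then give $\partial_s\log\fh_\delta\ge\sigma(\delta)$. The second property makes sampling efficient, as the next lemma records.

\begin{lemma}\label{lem:reg}
Let $f$ be as in Definition~\ref{def:rugged} and let $\delta\in[\delta_-,\delta_+]$. Then $\sigma(\delta)$ and $|\partial_s\log\fh_\delta|$ are at most $\sqrt2BP$. Suppose also that $\fh_\delta(w)\le2A$ with $A\ge1$, and put $K=C_1B^2A$ for a large absolute constant $C_1$. Then:
\begin{enumerate}
\item $\|\partial_sH_\delta(w)\|\le K\sqrt P$.
\item For $\|v\|\le1$, the first three derivatives of $F(v)=\fh_\delta(w+\delta v)$ have operator norm at most $K/4$.
\item For $\|v\|\le1$, we have $\E f(w+\delta v+\delta u)^4\le K^4$, and the estimate $Yu$ of $\nabla F(v)$ satisfies $\E\|Yu\|^2\le C(1+V)PK^2$.
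\end{enumerate}
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\|H_\delta\|\le\sqrt2B\fh_\delta$, which implies the first sentence. Item 1 follows from Cauchy--Schwarz in \eqref{eq:ds}, with $q(u)=\ip eu^2-1$ for a unit vector $e$. Next write $F(v)=\E[f(w+\delta u)e^{\ip uv-\|v\|^2/2}]$. For $\|v\|\le1$, the exponential and its directional derivatives in $v$ of order at most three have $L^2$ norm at most $C$. So $F$ and these derivatives are at most $CBA$, which proves item 2. Item 3 follows from the tail property at $w+\delta v$ and Cauchy--Schwarz.
\end{proof}

\section{Graduated Optimization with a Value Oracle}

Algorithm~\ref{alg:main} shrinks the smoothing radius slightly in each epoch. It then runs SGD on the smoothed objective, from a small random perturbation of the current point. It does not need to know $\sigma$.

\begin{theorem}\label{thm:main}
Let $f$ be $\sigma$-rugged with constant $B$, let $\delta_+\ge2\delta_-$, and put $S=\log(\delta_+/\delta_-)$. Let $w_1$ be any point, $A\ge\fh_{\delta_+}(w_1)+1$ and $\eps,p\in(0,1)$. For suitable $\tau$ and batch size, Algorithm~\ref{alg:main} makes $(1+V)\poly(P,S,A,B,1/\eps,1/p)$ queries, and with probability at least $1-p$ its output satisfies
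\[
\fh_{\delta_-}(w_{M+1})\le\exp\Big(-\int_{\delta_-}^{\delta_+}\sigma(\delta)\frac{d\delta}\delta\Big)\,\fh_{\delta_+}(w_1)+\eps .
\]
\end{theorem}

\begin{algorithm}[t]
\caption{Graduated SGD}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input}: point $w_1$, radii $\delta_\pm$, $K=C_1B^2A$, precision $\tau$, batch size
\STATE Set $M=\lceil S\tau^{-11}\rceil$, $\theta=S/M$ and $\delta_m=\delta_+e^{-(m-1)\theta}$
\FOR{$m=1$ to $M$}
\STATE // Local search on $F(v)=\fh_{\delta_{m+1}}(w_m+\delta_{m+1}v)$
\STATE Draw $v_0$ uniformly from the ball of radius $\tau^6$, and set $j=0$
\WHILE{$j<\tau^{-3}$ and $\|v_j\|\le\tau^4$}
\STATE Let $g_j$ be a batch average of the estimates $Yu$ of $\nabla F(v_j)$
\STATE Set $v_{j+1}=v_j-g_j/K$ and $j\gets j+1$
\ENDWHILE
\STATE Set $w_{m+1}=w_m+\delta_{m+1}v_j$
\ENDFOR
\STATE \textbf{Return}: $w_{M+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
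Each epoch makes progress in one of two ways. If the Hessian has a noticeably negative eigenvalue, the local search gains. Otherwise the reduction of the smoothing gains. We begin with the first case.

\begin{lemma}\label{lem:local}
Let $F$ satisfy item 2 of Lemma~\ref{lem:reg}, let $\nu\in(0,1]$, and let $\tau\le c\nu/(K\sqrt P)$. Suppose that $\|g_j-\nabla F(v_j)\|\le\tau^8$ for all $j$. Then the local search ends at a point $v$ with $\|v\|\le1$ and $F(v)\le F(0)+2K\tau^{12}$. If $\nabla^2F(0)\not\succeq-\nu I$, there is an event $\mathcal G$ of probability at least $1/2$, determined by $v_0$, on which
\[
F(v)\le F(0)+2K\tau^{12}-\frac{\nu\tau^{10}}{64\sqrt P}.
\]
\end{lemma}
\begin{proof}
Steps have length at most $1/2$, so all iterates lie in the unit ball. Write $r=\tau^6$ and $G_j=\|\nabla F(v_j)\|$. Smoothness gives
\begin{equation}\label{eq:descent}
F(v_0)\le F(0)+rG_0+\frac{Kr^2}2,\qquad F(v_{j+1})\le F(v_j)-\frac{G_j^2-\tau^{16}}{2K}.
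\end{equation}
At least one step is taken, and $rG_0-G_0^2/2K\le Kr^2/2$. Summing over the at most $2\tau^{-3}$ steps proves the first bound.

Now let $e$ be a unit eigenvector of $\nabla^2F(0)$ with eigenvalue $-\mu<-\nu$. Put $a_j=\ip e{\nabla F(0)}-\mu\ip e{v_j}$ and $a=\nu r/(4\sqrt P)$. The density of $\ip e{v_0}$ is at most $\sqrt P/r$, so $\mathcal G=\{|a_0|\ge a\}$ has probability at least $1/2$. While $\|v_j\|\le\tau^4$, Taylor's theorem gives
\[
|\ip e{\nabla F(v_j)}-a_j|\le K\tau^8/2\le a/4,\qquad\text{and so}\qquad|\ip e{g_j}-a_j|\le a/2 .
\]
Since $a_{j+1}=a_j+\mu\ip e{g_j}/K$, on $\mathcal G$ we have $|a_j|\ge a$ throughout. Hence $G_j\ge3a/4$, and each step has length at least $a/2K$. By \eqref{eq:descent}, each step lowers $F$ by at least $a/4$ times its length. Whichever condition ends the loop, the total length is at least $\tau^4/2$.

So $F(v_0)-F(v)$ is at least $a\tau^4/8$. It is also at least $(G_0^2-\tau^{16})/2K$. Average these two bounds, and use \eqref{eq:descent} with $rG_0-G_0^2/4K\le Kr^2$.
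\end{proof}

The second case is where ruggedness enters. Let $\sigma_m=\int_{\delta_{m+1}}^{\delta_m}\sigma(\delta)\,d\delta/\delta$.

\begin{lemma}\label{lem:shrink}
Let $\nu\in(0,1]$. Suppose that $\fh_{\delta_m}(w)\le A$ and $\theta\le\nu/(KP)$. Then
\[
\fh_{\delta_{m+1}}(w)\le e^{-\sigma_m}\fh_{\delta_m}(w)+
\begin{cases}4P\nu\theta&\text{if }H_{\delta_{m+1}}(w)\succeq-\nu I,\\ PK\theta&\text{always.}\end{cases}
\]
\end{lemma}
\begin{proof}
The bound on $\partial_s\log\fh_\delta$ shows that $\fh_\delta(w)\le2A$ on $[\delta_{m+1},\delta_m]$, so Lemma~\ref{lem:reg} applies on this interval. There $|\tr H_\delta|\le PK/4$, and also $\sigma_m\fh_{\delta_m}(w)\le\sqrt2BPA\theta\le PK\theta/4$. With \eqref{eq:heat}, this proves the second bound.

In the first case, item 1 of Lemma~\ref{lem:reg} gives $H_\delta(w)\succeq-2\nu I$ on the whole interval. Therefore
\[
\partial_s\fh_\delta(w)=\tr H_\delta(w)\ge\|H_\delta(w)\|_*-4P\nu\ge\sigma(\delta)\fh_\delta(w)-4P\nu .
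\]
Integrating this differential inequality gives the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\nu=\eps/(10PS)$ and $f_m=\fh_{\delta_m}(w_m)$. We take $\tau$ to be a small inverse polynomial in $P,S,K,1/\eps,1/p$. Note that $\tau^{11}/2\le\theta\le\tau^{11}$.

Consider an idealized run that stops if $f_m>A$, and that replaces every estimate with error above $\tau^8$ by the exact gradient. For small $\tau$ both lemmas apply, $2K\tau^{12}\le P\nu\theta$, and $\nu\tau^{10}/(64\sqrt P)\ge2PK\theta$. Hence, until the run stops,
\[
f_{m+1}\le e^{-\sigma_m}f_m+5P\nu\theta+\xi_m .
\]
Here $\xi_m=0$ if $H_{\delta_{m+1}}(w_m)\succeq-\nu I$, and $\xi_m=PK\theta(1-2\cdot\mathbf 1_{\mathcal G})$ otherwise. Set $\xi_m=0$ after stopping. Each $\xi_m$ has non-positive conditional mean, and $|\xi_m|\le PK\theta$. Unrolling the recursion gives
\[
f_{m+1}\le e^{-(\sigma_1+\dots+\sigma_m)}f_1+\frac\eps2+\sum_{j\le m}c_{jm}\xi_j
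\]
with deterministic weights $c_{jm}\in[0,1]$. By Azuma's inequality, the last sum exceeds $\eps/2$ for some $m$ with probability at most $M\exp(-\eps^2/(8P^2K^2S\theta))\le p/2$. Outside this event, $f_{m+1}\le f_1+\eps\le A$ for all $m$. The run then never stops early, and it ends with the claimed bound.

Finally take batch size $C(1+V)PK^2M\tau^{-19}/p$. By item 3 of Lemma~\ref{lem:reg} and Chebyshev's inequality, with probability at least $1-p/2$ no estimate is replaced. The true and idealized runs then coincide.
\end{proof}

\section{Graduated Optimization of a Deep Network}\label{sec:net}

For unit vectors $x_1,\dots,x_n$, define
\[
\gamma=\min_{\|\rho\|_1=1}\Big\|\sum_{a=1}^n\rho_ax_ax_a^\top\Big\|_* .
\]
This number lies in $[0,1]$ and does not involve the labels. It is positive whenever the matrices $x_ax_a^\top$ are linearly independent.

\begin{theorem}\label{thm:net}
There are absolute constants $\lambda,C_0,C$ such that the following holds. Let $\eps,p\in(0,1/2)$, $L\ge C\gamma^{-2}\log(1/\eps)$ and $\alpha=\sqrt{\log(C_0/\eps)/L}$. Run Algorithm~\ref{alg:main} on the loss \eqref{eq:loss} with $\delta_+=2$ and $\delta_-=\lambda^{1-L}$. For every labeling and every starting point, it returns $W$ with $f(W)\le\eps$ with probability at least $1-p$, after $(1+V)\poly(d,L,1/\eps,1/p)$ queries.
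\end{theorem}

\begin{lemma}\label{lem:data}
Let $d\le n\le cd^2$, and let the inputs be independent and uniform on the unit sphere. With probability at least $1-e^{-cd}$ we have $\gamma\ge c\sqrt{d/n}$.
\end{lemma}

On random inputs it therefore suffices to take $L=O(\frac nP\log\frac1\eps)$, and the smoothing radius is halved $O(L)$ times. When $\eps<1/n$, all labels are fitted. The loss on a single random example is valid value feedback, with $V=n$.

Niceness cannot yield such a result, because $f$ is even. Suppose that an even Lipschitz function is $\sigma$-nice, in the sense of \cite{HLS}, on a ball about the origin. Its minimizer at the coarsest scale is unique, hence $0$. By centering, the next scale has a pair of minimizers $\pm w$ within one region of strong convexity, so $w=0$ again. In the limit, $0$ is a global minimizer. But for balanced labels our loss has $f(0)\ge1$.

\subsection{Analysis}
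The function $\phi$ is $2$-Lipschitz and bounded by $3$. It is periodic under the lattice $\Gamma=\{v:\ip{e_i}v\in2\pi\mathbb Z\text{ for all }i\}$. An unmarked integral denotes the average over $\R^2/\Gamma$, and $\int\phi=0$. For real $b$ put
\[
\Pi_j(z)=\exp\Big(b\sum_{k<j}\phi(\lambda^kz)\Big),\qquad Z_j(b)=\int\Pi_j .
\]
The loss on example $a$ is $\Pi_L(Wx_a)$ with $b=-\alpha y_a$. The first lemma shows that layers finer than the smoothing radius act almost as a constant factor.

\begin{lemma}\label{lem:fine}
We have $1\le Z_j(b)\le e^{9b^2j/2}$. If $|b|\le c$, then for every Lipschitz $\Gamma$-periodic function $\chi$,
\[
\Big|\frac1{Z_j(b)}\int\chi(z)\Pi_j(\lambda z)\,dz-\int\chi\Big|\le\frac{C|b|}\lambda\Lip(\chi).
\]
The constants do not depend on $\lambda$ or $j$.
\end{lemma}
\begin{proof}
The lower bound on $Z_j$ is Jensen's inequality. Each $\ip{e_i}z$ is uniform modulo $2\pi$, so H\"older's inequality bounds $Z_j$ by the average of $\exp(3b\sum_{k<j}\tri(\lambda^k\theta))$ over $\theta$. The shift $\theta\mapsto\theta+\pi$ negates the term $k=0$ and fixes the others. We may thus replace its factor by $\cosh(3b\tri\theta)\le e^{9b^2/2}$. Substituting $\lambda\theta$ for $\theta$ and repeating gives the upper bound.

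Define $\mathcal T\chi(z)=\lambda^{-2}\sum_{v\in\Gamma/\lambda\Gamma}\chi((z+v)/\lambda)$. This operator preserves the mean and satisfies $\Lip(\mathcal T\chi)\le\Lip(\chi)/\lambda$. Moreover $\int\chi(z)\Pi_j(\lambda z)\,dz=\int(\mathcal T\chi)\Pi_j$. It therefore suffices to show that
\[
\omega_j:=\sup\Big\{\frac1{Z_j}\Big|\int\chi\Pi_j\Big|\ :\ \int\chi=0,\ \Lip(\chi)\le1\Big\}\le C|b| .
\]
Such a $\chi$ is bounded by an absolute constant. For small $|b|$ we get $|\int\chi e^{b\phi}|\le C|b|$, $\Lip(\chi e^{b\phi})\le2$ and $Z_{j+1}\ge Z_j/2$. Since $\Pi_{j+1}(z)=e^{b\phi(z)}\Pi_j(\lambda z)$, it follows that
\[
\omega_{j+1}\le2\big(C|b|+2\omega_j/\lambda\big)\le2C|b|+\omega_j/2 .
\]
The claim follows from $\omega_0=0$.
\end{proof}

The next lemma is the key step, and it explains the use of three directions. A single wave has inflection points, but three waves whose phases sum to zero cannot all be at inflection points.

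\begin{lemma}\label{lem:curv}
Fix $\lambda$ to be a sufficiently large power of two. Let $|b|\le c$ and $\ell=\Pi_L$, and let $\hat\ell_\delta$ be the Gaussian smoothing of $\ell$ on $\R^2$. For every $z$:
\begin{enumerate}
\item If $\delta\lambda^k\in[1,2]$ for some $0\le k<L$, then $\delta^2\sum_{j=1}^3|\partial_{e_j}^2\hat\ell_\delta(z)|\ge\frac{|b|}5\hat\ell_\delta(z)$.
\item If $\lambda^{1-L}\le\delta\le2$, then $(\E\ell(z+\delta u)^4)^{1/4}\le Ce^{18b^2L}\hat\ell_\delta(z)$.
\item $\hat\ell_2(z)\le Ce^{9b^2L/2}$ and $\ell(z)\le C\hat\ell_{\lambda^{1-L}}(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $0\le k<L$ with $s=\delta\lambda^k\in(2/\lambda,2]$, and put $\zeta=\lambda^kz$ and $t=L-1-k$. Then
\begin{equation}\label{eq:split}
\ell(z+\delta u)=\Pi_{k+1}(z)\,e^{b\psi(u)}\,\Pi_t\big(\lambda(\zeta+su)\big),
\end{equation}
where $\psi(u)=\sum_{i\le k}\big[\phi(\lambda^{i-k}(\zeta+su))-\phi(\lambda^{i-k}\zeta)\big]$. The function $\psi$ is $5$-Lipschitz, and $\psi(0)=0$.

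\emph{Item 1.} Here $s\in[1,2]$, and the implied constants do not depend on $\lambda$. Let $q$ be $1$ or $q_j(u)=\ip{e_j}u^2-1$. Multiply $qe^{b\psi}$ by the Gaussian density and change variables to $\xi=\zeta+su$. The resulting function has gradient at most $Ce^{-\|\xi-\zeta\|}$, so the sum of its $\Gamma$-translates is $C$-Lipschitz. Lemma~\ref{lem:fine} gives
\[
\E[q(u)\ell(z+\delta u)]=Q\big(\E[qe^{b\psi}]+O(|b|/\lambda)\big),\qquad Q=\Pi_{k+1}(z)Z_t(b).
\]
For $q=1$ this says that $\hat\ell_\delta(z)=Q(1+O(|b|))$. For $q=q_j$, expand the exponential and use $\E q_j=0$. The terms of $\psi$ with $i<k$ sum to $O(\|u\|/\lambda)$, so
\begin{equation}\label{eq:second}
\delta^2\partial_{e_j}^2\hat\ell_\delta(z)=Qb\big(\E[q_j(u)\phi(\zeta+su)]+O(1/\lambda+|b|)\big).
\end{equation}
Put $\theta_i=\ip{e_i}\zeta$. The series $\tri\theta=\frac8{\pi^2}\sum_{m=1,3,\dots}m^{-2}\cos m\theta$ gives
\[
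\E[q_j(u)\phi(\zeta+su)]=-\frac8{\pi^2}s^2e^{-s^2/2}\sum_{i=1}^3\ip{e_i}{e_j}^2a_i,\qquad a_i=\sum_{m=1,3,\dots}e^{-(m^2-1)s^2/2}\cos m\theta_i .
\]
Because $s\ge1$, we have $|a_i-\cos\theta_i|<0.02$. Because $\theta_1+\theta_2+\theta_3=0$,
\[
\sum_i\cos^2\theta_i=\frac34+\frac14\big|1+e^{2\mathrm i\theta_1}+e^{-2\mathrm i\theta_2}\big|^2\ge\frac34 .
\]
Thus $\|(a_1,a_2,a_3)\|\ge0.8$. The matrix $(\ip{e_i}{e_j}^2)$ has least eigenvalue $3/4$, and $s^2e^{-s^2/2}\ge0.54$. So the three expectations in \eqref{eq:second} have absolute values summing to more than $1/4$. Item 1 follows for large $\lambda$ and small $|b|$.

\emph{Items 2 and 3.} Now $\lambda$ is fixed and $\lambda s\in(2,2\lambda]$. For $r\in\{1,4\}$, the factor $e^{rb\psi}$ lies between $e^{-20\|u\|}$ and $e^{20\|u\|}$. Multiply it by the Gaussian density, change variables to $\lambda(\zeta+su)$, and sum over $\Gamma$-translates. The result lies between two positive absolute constants. By \eqref{eq:split},
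\[
c\le\frac{\E\ell(z+\delta u)^r}{\Pi_{k+1}(z)^rZ_t(rb)}\le C .
\]
The bounds on $Z_t$ give item 2. Item 3 is the case $r=1$, with $k=0$ and with $k=L-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $\ell_a$ be $\Pi_L$ with $b=-\alpha y_a$. Since $\|x_a\|=1$, we have $\fh_\delta(W)=\frac1n\sum_a\hat\ell_{a,\delta}(Wx_a)$. Compressing the Hessian to the subspace $\{e_jv^\top:v\in\R^d\}$ does not increase its nuclear norm. Hence, for each $j$,
\[
\|H_\delta(W)\|_*\ge\frac{\delta^2}n\Big\|\sum_a\partial_{e_j}^2\hat\ell_{a,\delta}(Wx_a)\,x_ax_a^\top\Big\|_*\ge\frac{\gamma\delta^2}n\sum_a\big|\partial_{e_j}^2\hat\ell_{a,\delta}(Wx_a)\big| .
\]
Average over $j$ and apply Lemma~\ref{lem:curv}, using Minkowski's inequality for the tails. This shows that $f$ is $\sigma$-rugged with $B=Ce^{18\alpha^2L}$, where $\sigma=\alpha\gamma/15$ on the $L$ intervals $[\lambda^{-k},2\lambda^{-k}]$ and $\sigma=0$ elsewhere. We may take $A=Ce^{9\alpha^2L/2}$. Both $A$ and $B$ are polynomial in $1/\eps$.

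Apply Theorem~\ref{thm:main} with accuracy $c\eps$, and then item 3 of Lemma~\ref{lem:curv}. We obtain
\[
f(W)\le C\exp\big(-\alpha\gamma L/22+9\alpha^2L/2\big)+\eps/2 .
\]
The hypothesis on $L$ makes $\alpha/\gamma$ as small an absolute constant as we wish. The exponent is then at most $-\alpha^2L=-\log(C_0/\eps)$, and a large $C_0$ completes the proof.
\end{proof}

\subsection{Random Inputs}
\begin{proof}[Proof of Lemma~\ref{lem:data}]
The condition $d\le n\le cd^2$ forces $d$ to be large. Write $x_a=g_a/\|g_a\|$ with $g_a$ standard Gaussian. Except with probability $e^{-cd}$, all $\|g_a\|^2\le2d$. Put $m=\lfloor d/2\rfloor$ and $k=\lfloor m/20\rfloor$. Let $u_a,v_a\in\R^m$ be two disjoint blocks of coordinates of $g_a$, and define
\[
N(\rho)=\Big\|\sum_a\rho_au_av_a^\top\Big\|_* .
\]
Passing to a submatrix does not increase the nuclear norm. So it suffices to prove that $N(\rho)\ge cd^{3/2}n^{-1/2}\|\rho\|_1$ for all $\rho$. Split $\rho=\rho'+\rho''$, where $\rho'$ keeps the $2k$ entries of largest absolute value. We claim that, except with probability $e^{-cd}$, all $\rho$ satisfy:
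\begin{itemize}
\item[(a)] $N(\rho)\le4d^{3/2}\|\rho\|$.
\item[(b)] $N(\rho')\ge c_1d^{3/2}n^{-1/2}\|\rho'\|_1$, for an absolute constant $c_1\in(0,1]$.
\item[(c)] $N(\rho)\ge cd^{3/2}\|\rho''\|$, provided that $\|\rho\|_\infty\le n\|\rho''\|$.
\end{itemize}
These imply the lemma. Indeed, let $\|\rho\|_1=1$. If $\|\rho''\|>c_1/(16\sqrt n)$, then (c) applies. Otherwise $\|\rho'\|_1\ge1/2$, and (a) and (b) give $N(\rho)\ge N(\rho')-N(\rho'')\ge\frac{c_1}4d^{3/2}n^{-1/2}$.

\emph{Proof of (a).} Fix a unit vector $\rho$ and condition on the $u_a$, with $\|u_a\|^2\le2d$. The bound $\|\cdot\|_*\le\sqrt m\|\cdot\|_F$ gives $\E N(\rho)\le d^{3/2}$. The bound $\|XY\|_*\le\|X\|_F\|Y\|_F$ shows that $N(\rho)$ is $\sqrt{2d}$-Lipschitz in $(v_a)$. By (G1) it exceeds $2d^{3/2}$ with probability at most $e^{-d^2/4}$. Take a union bound over a $\frac12$-net of the sphere of size $5^n$.

\emph{Proof of (b).} For a set $I$ of $2k$ indices, let $U_I$ and $V_I$ be the matrices with rows $u_a$ and $v_a$, $a\in I$. There are at most $(Cn/d)^{0.1m}$ such sets. Apply (G3) with $t=C'(n/d)^{1/4}$ for a large $C'$, noting that $m-2k+1\ge0.9m$. A union bound shows that every $U_I$ and $V_I$ has least singular value at least $c\sqrt d\,(d/n)^{1/4}$. If $\rho'$ is supported on $I$, then $N(\rho')\ge s_{\min}(U_I)s_{\min}(V_I)\|\rho'\|_1$.

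\emph{Proof of (c).} The Frobenius distance from $U_I$ to the matrices of rank at most $k$ is $1$-Lipschitz. By (G2) its mean is at least $\sqrt k(\sqrt m-\sqrt{2k})\ge cd$. By (G1) and a union bound over at most $2^n$ sets, it is at least $cd/2$ for every $I$. Consequently, for every $k$-dimensional subspace $E$, all but fewer than $2k$ indices satisfy $\dist(u_a,E)^2\ge cd$. Condition on such $u_a$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma=\sum_a\rho_a^2u_au_a^\top$, and let $E$ be the span of its top $k$ eigenvectors. Then
\[
m\mu_k\ge\sum_{i>k}\mu_i=\sum_a\rho_a^2\dist(u_a,E)^2\ge cd\|\rho''\|^2 .
\]
The columns of $\sum_a\rho_au_av_a^\top$ are independent centered Gaussians with covariance $\Sigma$. Projecting them onto $E$ gives $N(\rho)\ge\sqrt{\mu_k}\,\|Z\|_*$, where $Z$ is a standard Gaussian $k\times m$ matrix. Now $\|Z\|_*$ is $\sqrt k$-Lipschitz, with mean at least $k(\sqrt m-\sqrt k)$. So for each fixed $\rho$ we have $N(\rho)\ge c_2d^{3/2}\|\rho''\|$, except with probability $e^{-cd^2}$.

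The set $\{\rho:\|\rho''\|=1,\ \|\rho\|_\infty\le n\}$ contains a $(c_2/8)$-net of size at most $2^n(Cn^2)^{2k}C^n$, which is $e^{O(n+d\log n)}$. A union bound handles the net, and (a) extends the estimate to the whole set. Homogeneity gives (c).
\end{proof}

\section{Graduated Optimization on Arbitrary Data}

When $n>d(d+1)/2$ we have $\gamma=0$, and Theorem~\ref{thm:net} says nothing. Here we remove the restriction on $n$ and assume only that the inputs are distinct. The network is still \eqref{eq:net}, with a larger $\lambda$. Algorithm~\ref{alg:any} uses a random local search, which can leave flat points.

We include a bias coordinate. That is, $x_a=(\tilde x_a,1)$, where $\|\tilde x_a\|\le1$ and $\|\tilde x_a-\tilde x_{a'}\|\ge\Delta>0$ for $a\ne a'$. Scalar inputs correspond to $P=4$.

\begin{theorem}\label{thm:any}
Let $\eps,p\in(0,1/2)$, $L\ge Cn\log(1/\eps)$, $\alpha=\sqrt{\log(8/\eps)/L}$ and $\lambda\ge C(L^3+\Delta^{-2}\log2n)$. For every labeling and every starting point, Algorithm~\ref{alg:any} returns $W$ with $f(W)\le\eps$ with probability at least $1-p$, after $(1+V)\poly(L,1/\eps,1/p)$ queries.
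\end{theorem}

\begin{algorithm}[t]
\caption{Graduated random search}\label{alg:any}
\begin{algorithmic}
\STATE \textbf{Input}: point $W_0$, number of candidates $N$, batch size
\STATE Set $\delta_k=\lambda^{1/2-k}$
\FOR{$k=0$ to $L-1$}
\STATE Draw $N$ candidates $W_k+(\delta_k^2-\delta_{k+1}^2)^{1/2}U$, with $U$ standard Gaussian
\STATE Estimate $\fh_{\delta_{k+1}}$ at each candidate by a batch average of sampled values
\STATE Let $W_{k+1}$ be the candidate with the lowest estimate
\ENDFOR
\STATE \textbf{Return}: $W_L$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We keep the notation of Section~\ref{sec:net}, with $b=-\alpha y_a$ for example $a$. For $r\in\{1,4\}$ and $0\le k\le L$,
\begin{equation}\label{eq:sep}
\E\,\ell_a\big((W+\delta_kU)x_a\big)^r=\Pi_k(Wx_a)^r\,Z_{L-k}(rb)\,\big(1+O(\lambda^{-1/2})\big).
\end{equation}
To see this, write $Ux_a=\|x_a\|u$. The first $k$ terms of the exponent change by at most $C\lambda^{-1/2}\|u\|$. The other terms form a $\Gamma$-periodic function of $\lambda^kWx_a+\sqrt\lambda\|x_a\|u$. Summing $e^{\pm C\lambda^{-1/2}\|u\|}$ times the Gaussian density over the periods gives a Riemann sum of mesh $O(\lambda^{-1/2})$. Its value is $1+O(\lambda^{-1/2})$, uniformly in the offset, which proves \eqref{eq:sep}.

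\begin{lemma}\label{lem:jump}
For any $W_k$, a candidate $W'$ satisfies $\fh_{\delta_{k+1}}(W')\le e^{-6\alpha^2}\fh_{\delta_k}(W_k)$ with probability at least $cn^{-3/2}$.
\end{lemma}
\begin{proof}
Let $D_a$ be the share of example $a$ in $\fh_{\delta_k}(W_k)$, so that $\sum_aD_a=1$. Lemma~\ref{lem:fine} with $\chi=e^{b\phi}$ gives $Z_{j+1}/Z_j=1+O(\alpha^2)$. Suppose that $\max_a\|Ux_a\|\le C\sqrt{\log2n}$. Then
\[
\Pi_k(W'x_a)/\Pi_k(W_kx_a)=1+O\big(\sqrt{\log(2n)/\lambda}\big)=1+O(\alpha^2).
\]
Applying \eqref{eq:sep} at both scales, we get
\begin{equation}\label{eq:edge}
\fh_{\delta_{k+1}}(W')\le\big(1-\alpha\mathcal E+C\alpha^2\big)\fh_{\delta_k}(W_k),\qquad\mathcal E=\sum_aD_ay_a\phi(\lambda^kW'x_a).
\end{equation}

Write $\lambda^kW'x_a=z_a+\beta$, where $\beta$ comes from the bias column. The vector $\beta$ is independent of the $z_a$, and its density modulo $\Gamma$ is at least $1/2$. As a function of $\beta$, $\mathcal E$ has mean zero, and its Fourier coefficient at $e_1$ is $4X/\pi^2$, where $X=\sum_aD_ay_ae^{\mathrm i\ip{e_1}{z_a}}$.

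For $a\ne a'$, the variable $\ip{e_1}{z_a-z_{a'}}$ is Gaussian with variance at least $\lambda\Delta^2/2$. Hence
\[
\E|X|^2\ge\sum_aD_a^2-e^{-\lambda\Delta^2/4}\ge\frac1{2n}.
\]
Since $|X|\le1$, we have $|X|\ge1/(2\sqrt n)$ with probability at least $1/(4n)$. In that case
\[
\int\max(\mathcal E,0)\,d\beta=\frac12\int|\mathcal E|\,d\beta\ge\frac1{10\sqrt n}.
\]
As $\mathcal E\le3$, it follows that $\mathcal E\ge1/(20\sqrt n)$ for a fraction at least $1/(60\sqrt n)$ of the values of $\beta$.

So $\mathcal E\ge1/(20\sqrt n)$ with probability at least $n^{-3/2}/480$. For a large $C$, the bound on $\|Ux_a\|$ fails with less than half this probability. Finally, $\alpha\sqrt n$ is as small an absolute constant as we wish, so \eqref{eq:edge} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Put $f_k=\fh_{\delta_k}(W_k)$. By \eqref{eq:sep} and Lemma~\ref{lem:fine}, $f_0\le2e^{9\alpha^2L/2}$ and $f(W_L)\le2f_L$.

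Given $W_k$, each query in epoch $k$ is distributed as $W_k+\delta_kU$. While $f_k\le f_0+1$, the same two results bound the fourth moment of the loss at that query by $\poly(1/\eps)$. Take $N=\lceil Cn^{3/2}\log(L/p)\rceil$ and batch size $(1+V)\poly(L,1/\eps,1/p)$. By Chebyshev's inequality and a union bound, with probability at least $1-p$ every such epoch has a candidate as in Lemma~\ref{lem:jump}, and all its estimates have error at most $\eps/(8L)$. Then
\[
f_{k+1}\le e^{-6\alpha^2}f_k+\eps/(4L).
\]
By induction $f_k\le f_0+1$ throughout, and $f(W_L)\le4e^{-\alpha^2L}+\eps/2=\eps$.
\end{proof}

\section{Lower Bounds for Every Architecture}

In this section the inputs and the measurable model $h(w,x)$, $w\in\R^P$, are arbitrary, and the labels are uniformly random. For each labeling let $J_y:\R^P\to[0,A]$ be a $G$-Lipschitz loss with $J_y\ge\err_y$. Here $A\ge1$.

A \emph{gradient method} starts at $w_1=w_0+\eta_0\zeta_0$, receives gradient feedback $g_t$ at $w_t$, and sets
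\[
w_{t+1}=w_t+\eta_t(v_t+\zeta_t),\qquad t=1,\dots,T.
\]
The point $w_0$ and the step sizes $\eta_0\ge\eta_1\ge\dots>0$ are fixed in advance, and the $\zeta_t$ are independent standard Gaussians. The direction $v_t$ is an arbitrary function of $g_1,\dots,g_t$, of norm at most $R$, where $R\ge1$.

Plain SGD has this form, with $R=P/\varsigma$, when its gradient noise includes a Gaussian component of standard deviation $\varsigma G$ per coordinate. So do momentum and adaptive methods whose steps are perturbed by an inverse polynomial relative amount. The step sizes may decay at any rate, and arithmetic is exact.

\begin{theorem}\label{thm:sgd}
There is a noisy gradient oracle such that, if $n\ge CP\log(2APRT)$, every gradient method satisfies
\[
\Pr\big[J_y(w_{T+1})\le1/4\big]\le1/4 .
\]
The same holds if $g_t$ estimates the gradient of a smoothed version of $J_y$, for any fixed schedule of smoothing radii.
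\end{theorem}

So graduated optimization must obtain its gradients from loss values. It must also pass through many scales.

\begin{proposition}\label{prop:range}
Let $w$ depend on the labels in any way, subject to $\|w-w_0\|\le D$. Then
\[
\E\,\err_y(w+\delta u)\ge\frac12-\sqrt{\frac{P\log(1+D/\delta)}{2n}} .
\]
\end{proposition}
Consider a method that takes $T$ steps of length at most $R\delta_+$ and ends with expected $\delta_-$-smoothed error at most $1/4$. By the proposition, it needs $\log(\delta_+/\delta_-)\ge n/(8P)-\log(2RT)$. Theorem~\ref{thm:net} attains the order $n/P$ on random inputs.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The oracle picks a uniform coordinate $i$. It returns $\pm PG$ times the $i$th basis vector, with probabilities $\frac12(1\pm\partial_iJ_y(w)/G)$. This is unbiased. We compare the true run with a \emph{blind} run, in which the signs are fair coins. The blind run is independent of $y$.

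Fix $y$. Let $\mu_t(\mathbf g,w)$ be the joint density of the history $\mathbf g=(g_1,\dots,g_{t-1})$ and of $w_t$ in the true run. The last operation was the addition of $\eta_{t-1}\zeta_{t-1}$, so $\|\partial_i\mu_t\|_1\le1/\eta_{t-1}$. Here the norm integrates over $w$ and sums over histories.

Apply either a true step or a blind step to $\mu_t$. For a given history and a given feedback in coordinate $i$, the two resulting densities at $w'$ differ by
\[
\pm\frac1{2PG}\int_{\R^P}\partial_iJ_y(w)\,\mu_t(\mathbf g,w)\,\kappa_t(w'-w-\eta_tv_t)\,dw ,
\]
where $\kappa_t$ is the density of $\eta_t\zeta_t$. Integrate by parts in $w_i$, and use $0\le J_y\le A$ and $\|\partial_i\kappa_t\|_1\le1/\eta_t$. Then integrate over $w'$ and sum over histories and over the $2P$ feedback values. The total $L^1$ difference is at most
\[
\frac AG\Big(\frac1{\eta_{t-1}}+\frac1{\eta_t}\Big)\le\frac{2A}{G\eta_t}.
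\]
Blind steps do not increase $L^1$ distances, so these errors add. Put $\eta_*=10AT/G$. Let $t_*$ be the first $t\ge1$ with $\eta_t<\eta_*$, or $T+1$ if there is none. For every $y$, the law of $w_{t_*}$ is within total variation distance $1/10$ of its law in the blind run.

With probability at least $15/16$, the remaining steps move the iterate by at most $D=\eta_*T(R+4\sqrt P)$. Cover the ball of radius $D$ about $w_{t_*}$ by a $1/(8G)$-net of size at most $(1+16GD)^P$. If some point of the ball has loss at most $1/4$, then some net point has error at most $3/8$. In the blind run, Hoeffding's inequality bounds the probability of this by $e^{-n/32}$ for each net point. Altogether,
\[
\Pr\big[J_y(w_{T+1})\le1/4\big]\le\frac1{10}+\frac1{16}+\big(1+160AT^2(R+4\sqrt P)\big)^Pe^{-n/32}\le\frac14 .
\]
A smoothed version of $J_y$ is also $G$-Lipschitz with values in $[0,A]$, so the same proof gives the last assertion.
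\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Let $w'=w+\delta u$. The capacity of the Gaussian channel gives $I(y;w')\le P\log(1+D/\delta)$. The labels are independent, so $\sum_aI(y_a;w')\le I(y;w')$. By Fano's and Pinsker's inequalities, any prediction of $y_a$ from $w'$ errs with probability at least $\frac12-\sqrt{I(y_a;w')/2}$. Average over $a$ and apply Jensen's inequality.
\end{proof}

We can now compare the two kinds of algorithm on the same bounded loss.

\begin{corollary}\label{cor:sep}
For all $n\ge5$, $d\ge2$ and $\Delta\in(0,1)$, there is a ReLU network of constant width and depth $\poly(n,\log d,\log(1/\Delta))$, with $P=2d$ trainable weights and a Lipschitz loss $J_y\ge\err_y$ bounded by $A=\poly(n,d)$, such that the following holds for every $\Delta$-separated set of $n$ points in the unit ball of $\R^{d-1}$.
\begin{enumerate}
\item For every labeling, graduated optimization reaches $J_y<1/n$ with probability at least $0.9$ in $\poly(n,d)$ value queries, even with noise of standard deviation $PA$.
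\item On random labels, with the oracle of Theorem~\ref{thm:sgd}, a gradient method needs $e^{cn/d}/(2APR)$ steps to reach loss $1/4$ with probability above $1/4$. This remains true for every other model with $P$ trainable weights and a loss as above.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 2 is Theorem~\ref{thm:sgd}. For item 1, use Theorem~\ref{thm:any} with $\eps=1/(2n)$, $p=0.05$, $V=(PA)^2$ and $W_0=0$. Let $J_y$ be the loss \eqref{eq:loss} of the ReLU network of Section~\ref{sec:setting}, clipped at $A$. It suffices to show that, with probability at least $0.95$, $J_y=f$ at the output and at all queries made while $f_k\le f_0+1$.

There are $A^2\poly(n,d)$ such queries, and at each of them $f$ has fourth moment $\poly(n)$. By Markov's inequality, for a large enough polynomial $A$, clipping occurs with probability at most $0.02$. With probability at least $0.98$, all the queried points and the output have norm at most $\sqrt\lambda\poly(n,d)$. The ReLU network agrees with \eqref{eq:net} at such points once it has $O(\log(\lambda nd))$ initial layers.
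\end{proof}

\section{Discussion}

Graduated optimization can reach a near-global minimum without following any particular path of minimizers. It is enough for the smoothed objective to be curved everywhere at many scales. A deep network can have this property, and it then allows continuation to do in polynomial time what noisy gradient descent cannot do on any model with the same number of trainable weights. Some questions remain open.
\begin{itemize}
\item Are the losses of randomly initialized networks in the chaotic regime rugged? What happens when all layers are trained?
\item Does $L=O(n/P)$ suffice on random inputs when $n\gg P^2$? Our argument gives only $L=O(n)$ there.
\item Is there a natural condition that contains both niceness and ruggedness, and that is also necessary for graduated optimization to succeed?
\end{itemize}

\end{document}
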